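# Self-reporting and repeated screening: Identification and optimal rates when reporting is arbitrary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The onset of a medical condition may be discovered at a screening or through a self-report. We allow everything that is recorded after onset to depend arbitrarily on the onset time and on the screening schedule. We assume that onset is independent of the potential screening times, that screening is error-free, and that patients without onset attend. With one screening, the onset distribution is in general not identified. With two, it is identified from the negative screenings alone, provided that the first screening time has a positive density and that the Markov chain generated by the two screening times forgets its starting point. Under quantitative versions of these conditions we construct an explicit monotone estimator. In a regular case 2 interval-censoring design it has a Chernoff limit at the rate $n^{1/3}$, and this rate is optimal. For a bounded, independent gap between screenings and exponential tails we find a phase transition. Under regularity conditions, and apart from isolated time points, the optimal exponent is $\min(1/3,r_0/\kappa)$, where $r_0$ measures the irregularity of the gap and $\kappa$ is the decay rate of the data.

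## 1. Introduction

We consider a condition that is found either at a screening or by the patient, who then reports it. Yefenof, Goldberg, Wiler, Mandelbaum and Ritov (2018) estimated the distribution $F$ of the onset time from such data when there is one screening. In their application, onset is the moment at which an emergency department patient stops waiting, the screening is the call for service, and a report is an announced departure. They let the probability of a report be any function of the onset time. They require, however, that reporting be independent of the screening time, and they leave the dependent case open.

This requirement is fragile. A woman who notices a lump may wait if her next screening is a week away, and call if it is a year away. A report cancels the screening, so the screening time is missing exactly for those who report, and it is not missing at random. This is an instance of informative interval censoring, in which the event itself changes the later visits.

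We show that a second screening can replace every assumption about reporting. Onset cannot alter what happened before it, so negative screenings are not distorted by reporting. Their law satisfies linear equations in $1/\bar F$, where $\bar F=1-F$. One screening gives a single equation. Two screenings give an equation for each value of the first screening time, and together these say that $1/\bar F$ is a harmonic function of an observable kernel.

Throughout, onset is independent of the potential screening times and screening is error-free. We obtain the following results.

- With one screening, $F(t)$ is not identified at any $t>0$ if the hazard and the screening density are positive and reporting is neither certain nor impossible. With two screenings and a forgetting condition on their joint law, $F$ is identified under every reporting mechanism (Theorem 1).
- Suppose that forgetting occurs at exponential rate $r$ and that the density of negative first screenings decays at rate at most $\kappa$. Under mild regularity, a backward recursion followed by isotonic regression estimates $F(t)$ with exponent $\min(1/3,r/\kappa)$. It has a Chernoff limit when $r>\kappa/3$ and the densities are continuous and positive at $t$ (Theorem 2).
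- The exponent is optimal in two standard designs, under the conditions of Section 7, even if every report gives the exact onset time (Theorems 3–5). In one of them, nearly periodic screening makes the exponent arbitrarily small.

## 2. Brief Literature Review

Whitehead (1989) handles self-reports by moving them to the next scheduled screening, which requires that the schedule be known for every patient. Grüger, Kay and Schumacher (1991) showed that self-selected examinations invalidate the usual likelihood. Later work models the dependence. Finkelstein, Goggins and Schoenfeld (2002) model attendance at scheduled visits before and after failure, and Cook and Lawless (2021) use joint multistate models for disease and visits. Recent nonparametric work still assumes independent visits, and names symptom-driven visits as a possible violation (Lu et al., 2026). Hoshino, Otsu and Toyabe (2026) allow censoring times to be missing not at random, but they use exact event times and censoring times of patients who fail. We use neither. We are not aware of an earlier nonparametric identification result, or of optimal rates, for two unknown screening times and an unrestricted record after onset.

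For noninformative interval censoring, see Groeneboom and Wellner (1992) and Groeneboom and Jongbloed (2014). In case 2 with arbitrarily close examinations, the pointwise rate is $(n\log n)^{1/3}$ (Birgé, 1999).

Several of our ideas have precedents in other fields. Cormack (1964) estimated survival from live sightings alone, assuming that the sighting probability depends only on the occasion. Solving for inverse selection probabilities from a conditional moment equation is the approach of d'Haultfoeuille (2010). The factorization in Lemma 1 has the form used to recover beliefs from asset prices (Ross, 2015; see Park, 2016, for transient processes). Our uniqueness argument is of Martin boundary type, and our alternatives are approximate $h$-transforms (Doob, 1959).

## 3. The Model

Let $T\in(0,\infty]$ be the onset time. On $[0,\infty)$ it has survival function $\bar F>0$, density $f$ and hazard $\lambda$. Let $0<W_1<W_2<\infty$ be the *potential* screening times, at which the patient is screened if the condition has not appeared. We assume that $T$ is independent of $(W_1,W_2)$.

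Screening $j$ is negative when $N_j\equiv1\{T>W_j\}$ equals $1$. We observe $n$ independent records, which fall into three categories:

- $N_1=N_2=1$: both $W_1$ and $W_2$ are recorded.
- $N_1=1$, $N_2=0$: $W_1$ is recorded.
- $N_1=N_2=0$: no negative screening is recorded.

In the last two categories the record may contain a further variable, whose conditional law given $(T,W_1,W_2)$ is arbitrary. This covers late or inaccurate reports, and visits that are advanced, postponed or abandoned after onset.

The most informative mechanism that we consider is *exact reporting*. Let $W_j$ be the first potential screening after onset. With probability $q(T,W_1,W_2)$ the patient reports, and $T$ is recorded. Otherwise $W_j$ is recorded as a positive screening. We call $q$ *interior* if $\epsilon\le q\le1-\epsilon$ for some $\epsilon>0$. The model of Yefenof et al. is exact reporting with one screening and with $q$ a function of $T$ alone. Our positive results hold for all mechanisms, and our negative results hold already for exact reporting.

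Let $W_1$ have density $g>0$ on $(0,\infty)$, and let $p(w,\cdot)$ be the density of $W_2$ given $W_1=w$. Both are unknown. Add an entry state $*$, with $p(*,v)=g(v)$ and $\bar F(*)=1$, and write
$$Py(w)=\int p(w,v)y(v)\,dv,\qquad u(w,v)=\sum_{j\ge1}p^{(j)}(w,v),$$
where $p^{(j)}$ is the $j$-step transition density. The increasing Markov chain with kernel $P$ is only a mathematical device, since each patient has just two screenings.

**Lemma 1.** *The following hold.*

i) *$pr(N_1=1,W_1\in dw)=h(w)\,dw$, where $h=g\bar F$.*

ii) *$pr(N_2=1,W_2\in dv\mid N_1=1,W_1=w)=k(w,v)\,dv$, where $k(w,v)=p(w,v)\bar F(v)/\bar F(w)$.*

iii) *A survival function $S$ with $S(0)=1$ is compatible with the law of the negative screenings if and only if $S>0$ and $y=\bar F/S$ satisfies $Py(*)=1$ and $Py=y$ almost everywhere.*

All proofs are in Appendix A. Below, $c$ and $C$ denote positive constants that may change from line to line, and a dot denotes a derivative.

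## 4. Identification

The first tool shows how much an unknown reporting probability can conceal. Let $Q$ be the law of one record.

**Lemma 2.** *Suppose that reporting is exact, $q$ is interior, $p$ is bounded, and $\lambda\ge c$ on $[0,M+1]$. There are $\eta_0>0$ and $C$, which depend on $M$ only through $c$, with the following property. Let $y$ be Lipschitz, with $y(0)=1$, $y=1$ on $[M,\infty)$, and $|y-1|+|\dot y|\le\eta_0$. Then there is a model with exact reporting and survival function $\bar F/y$ whose record law $\tilde Q$ satisfies*
$$\chi^2(\tilde Q,Q)\le C\Big[\{Py(*)-1\}^2+\int h\,(Py-y)^2\Big].\tag{1}$$
*With one screening, (1) holds without the integral and without the condition on $p$.*

Thus the harmonic equation is, locally, all that the data can check. Its solution is unique under the following forgetting condition.

**(A1)** The function $u$ is bounded, and $u(w,v)/u(*,v)\to1$ as $v\to\infty$ for every $w\ge0$.

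**Theorem 1.**

i) *Suppose that there is one screening, reporting is exact, $q$ is interior, and $\lambda$ is bounded away from zero on bounded intervals. Then for each $t>0$, every value in an open interval around $F(t)$ is attained by a model with exact reporting and the same record law.*

ii) *Suppose that there are two screenings and (A1) holds. Then every model with the same law of the negative screenings has the same $F$.*

In part ii) the competing model may have any onset distribution, any screening distribution and any reporting mechanism. It need not satisfy (A1).

## 5. Nonparametric estimation

For rates we add three assumptions, with constants $\kappa,r>0$.

**(A2)** $\lambda\le C$, and $\bar F(v)\ge c\bar F(w)$ whenever $w\ge0$ and $p(w,v)>0$.

**(A3)** For all $w,w',v\ge0$,
$$h(w)\ge ce^{-\kappa w},\qquad g(v)\le Ce^{-rv},\qquad p(w,v)\le Ce^{-r(v-w)},$$
and $\int|p(w,v)-p(w',v)|\,dv\le C|w-w'|$.

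**(A4)** For every $M$ there is $C_M$ such that $|u(w,v)-u(*,v)|\le C_Me^{-rv}$ for all $w\le M$ and all $v$.

The estimator joins the records of different patients into long artificial histories. From a negative screening at $w$, pass to a patient whose *first* screening was negative at $w$. Follow that patient to the second screening. If it is negative, repeat, and otherwise stop. Let $\pi_L(w)$ be the probability that this history passes time $L$ before it stops. Then $\pi_L=1$ on $(L,\infty)$, and
$$\pi_L(w)=\int k(w,v)\pi_L(v)\,dv\quad(w\le L),\qquad \pi_L(*)=\int h(v)\pi_L(v)\,dv.\tag{2}$$
These equations involve only observable quantities.

**Lemma 3.** *Under (A1)–(A4), uniformly for $t$ in bounded intervals,*
$$\pi_L(*)/\pi_L(t)=\bar F(t)\{1+O(Le^{-rL})\}\qquad(L\to\infty).$$

We solve an empirical version of (2). Fix an estimation range $[0,\tau]$, and put
$$L=\lfloor\kappa^{-1}\log(n/\log^4n)\rfloor,\qquad m(v)=(ne^{-\kappa v})^{1/2}.$$
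Hold out $n_0=\lceil n/\log n\rceil$ patients, and call the others the main sample. For $l=0,\dots,L$, divide $(l,l+1]$ into $\lceil m(l)\rceil$ equal cells. For a cell $I\subset(0,L]$, let $I^+$ be the next cell to the right. Let $S_I$ be the set of main-sample patients with $N_1=1$ and $W_1\in I^+$. The estimator has three steps.

(i) Set $\hat\pi=1$ on $(L,\infty)$. Moving from right to left, set
$$\hat\pi(v)=\frac1{|S_I|}\sum_{i\in S_I}N_{2i}\,\hat\pi(W_{2i}),\qquad v\in I.$$

(ii) Let $\hat\pi(*)$ be the average of $N_{1i}\hat\pi(W_{1i})$ over the held-out patients, and put $\check x=\hat\pi/\hat\pi(*)$.

(iii) Let $\hat x$ be the left derivative of the greatest convex minorant of $s\mapsto\int_0^s\check x$ on $[0,\tau]$. Put $\hat F_n=1-1/\max(\hat x,1)$.

Undefined ratios are set to zero. The procedure uses $\kappa$, which is a feature of the observable density $h$, but it does not use $r$.

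**Theorem 2.** *Assume (A1)–(A4), and let $0<t<\tau$ and $\rho=\min(r/\kappa,1/2)$. Under any reporting mechanism:*

i) *$\hat F_n(t)-F(t)=O_p(n^{-1/3}+n^{-\rho}\log^3n)$.*

ii) *If $r>\kappa/3$, and $f$ and $g$ are continuous and positive at $t$, then*
$$n^{1/3}\{\hat F_n(t)-F(t)\}\to\Big\{\frac{4f(t)\bar F(t)\omega(t)}{g(t)}\Big\}^{1/3}\mathbb Z$$
*in distribution, where*
$$\omega(t)=E\Big\{\frac{\bar F(t)}{\bar F(W_2)}-1\Bigm|W_1=t\Big\}.$$
*Here $\mathbb Z=\arg\min_s\{B(s)+s^2\}$, and $B$ is a two-sided standard Brownian motion.*

The limit is the familiar one for current status data, with the factor $F(t)$ replaced by $\omega(t)$, the expected odds of onset between the two screenings.

## 6. Lower bounds

Call $a_n$ a *lower rate* at $t$ if there are models with exact reporting, with onset distributions $F_n$ and record laws $Q_n$, such that
$$|F_n(t)-F(t)|\asymp a_n,\qquad n\chi^2(Q_n,Q)\le1/2.$$
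The total variation distance between $Q_n^n$ and $Q^n$ is then below $1/2$. Hence every estimator errs by at least $ca_n$, with probability at least $1/4$, under one of the two laws. The sequence $Q_n^n$ is also contiguous to $Q^n$, so Theorem 2 i), when it applies, remains valid along these alternatives. Optimality is meant in this local sense.

**Theorem 3.** *Suppose that reporting is exact, $q$ is interior, $g$ and $p$ are bounded, and $\lambda$ is bounded away from zero on bounded intervals. Then $n^{-1/3}$ is a lower rate at every $t>0$.*

## 7. Two screening designs

The first design is the classical case 2 model, in which follow-up is finite.

**Theorem 4.** *Let the two screening times have a density that is Lipschitz and strictly positive on $\{0\le s_1\le s_2\le1\}$. Let $f$ be bounded on $[0,1]$, with $F(1)<1$. After the time change $w=-\log(1-s)$, with onsets beyond time $1$ sent to infinity, (A1)–(A4) hold with $\kappa=2$ and $r=1$. Consequently:*

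i) *$F$ is identified on $[0,1)$. At continuity points where $f>0$, Theorem 2 ii) holds, with the same formula in the original time scale.*

ii) *If reporting is exact, $q$ is interior and $f$ is bounded away from zero, then $n^{-1/3}$ is a lower rate at every $t\in(0,1)$.*

In this design, giving up all assumptions on reporting therefore costs only the factor $(\log n)^{1/3}$.

In the second design, $W_2=W_1+D$, where $D$ is independent of $W_1$. The density of $D$ has bounded variation and is supported in $[0,d_0]$. Screenings may now be separated by a minimum gap. Let $r_0$ be the smallest real part of a nonzero complex root of $Ee^{zD}=1$, attained at $z_0$, and put $r_0=\infty$ if there is no such root.

**Theorem 5.** *In this design $r_0>0$. Suppose that $c\le\lambda\le C$, that $h(w)\asymp e^{-\kappa w}$, and that $g(w)\le Ce^{-\alpha w}$ for some $\alpha>\min(r_0,\kappa/3)$.*

i) *Assumptions (A1)–(A4) hold for every $r<\min(r_0,\alpha)$. Hence $F$ is identified, and for $0<t<\tau$ and every $\delta>0$,*
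$$\hat F_n(t)-F(t)=O_p\big(n^{-\min(1/3,\,r_0/\kappa)+\delta}\big).$$
*If $r_0>\kappa/3$, the error is $O_p(n^{-1/3})$, and Theorem 2 ii) applies wherever $f$ and $g$ are continuous.*

ii) *Let reporting be exact and $q$ interior. Then $n^{-1/3}$ is a lower rate at every $t>0$. If $r_0<\kappa/3$ and $Ee^{z_0W_1}\ne1$, then $n^{-r_0/\kappa}$ is a lower rate at every $t>0$ outside a discrete set.*

For example, let $T$ and $W_1$ be exponential and let $D$ be uniform on $[1-\delta,1+\delta]$. As $\delta\to0$, $Ee^{zD}\to e^z$ locally uniformly. By Hurwitz's theorem some root tends to $2\pi i$, so $r_0\to0$. For small $\delta$ all the conditions of the slow regime hold. Punctual screening thus lets informative reporting hide almost periodic changes in $F$.

## 8. Discussion

With one screening, the analysis of Yefenof et al. cannot do without an assumption on reporting. With two suitably irregular screenings, no such assumption is needed. In an emergency department, the first screening could be a reassessment call that precedes the call for service. With longer follow-up, the results apply to any consecutive pair of screenings that satisfies the assumptions. The analyst may choose the index of this pair at random.

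The remaining assumptions are substantive. Onset is independent of the potential schedule, negative results are correct, and patients without onset do not drop out unnoticed. First screenings must also cover the whole time range. If second screenings are available only for patients first screened by time $L$, Lemma 3 bounds the resulting bias.

We have not determined the best constant in the cube-root regime or the subpolynomial factors in the slow regime. We have also not studied finite-sample behavior.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

By independence,
$$pr(N_1=1,W_1\in dw)=\bar F(w)g(w)\,dw,$$
$$pr(N_2=1,W_1\in dw,W_2\in dv)=\bar F(v)g(w)p(w,v)\,dw\,dv.$$
This gives i) and ii). These two measures determine the law of the negative screenings.

Suppose that a model with survival function $S$ gives the same measures. Since $h>0$, we have $S>0$ everywhere. Dividing by $S$ shows that, in that model, $W_1$ has density $y(w)g(w)$ and $(W_1,W_2)$ has density $y(v)g(w)p(w,v)$. The former is a probability density, and is the marginal of the latter, exactly when $Py(*)=1$ and $Py=y$ almost everywhere. Conversely, under these equations the two densities define a compatible model. ∎

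### A.2. Proof of Lemma 2

We need an auxiliary result.

**Lemma 4.** *Let $\mu,\nu$ be probability measures on $(0,\infty]$ with $\mu(0,s]\,\nu(s,\infty]\ge\epsilon$ for some $s$. Let $\Pi$ be the restriction of $\mu\otimes\nu$ to $\{t<v\}$. Suppose that $\epsilon\le q\le1-\epsilon$, $|d|\le\epsilon^2/3$ and $\int d\,d\Pi=0$. Then there is $\tilde q\in[0,1]$ such that $\tilde q(1+d)\Pi$ and $q\Pi$ have the same $t$-marginal, while $(1-\tilde q)(1+d)\Pi$ and $(1-q)\Pi$ have the same $v$-marginal.*

*Proof.* Let $R(t)=\int_{v>t}d(t,v)\,\nu(dv)$, and define
$$b_0(t,v)=\frac{R(t)1\{v>t\vee s\}}{\nu(t\vee s,\infty]},\qquad K(v)=\int b_0(t,v)\,\mu(dt),$$
$$b(t,v)=b_0(t,v)-\frac{K(v)1\{t\le s\}}{\mu(0,s]}.$$
Both $|b_0|$ and $|K|$ are at most $\sup|d|/\nu(s,\infty]$. Also, $K$ vanishes on $(0,s]$, and $\int K\,d\nu=\int R\,d\mu=0$. Hence $b$ is supported in $\{t<v\}$, and
$$|b|\le2\epsilon/3,\qquad\int b(t,v)\,\mu(dt)=0,\qquad\int b(t,v)\,\nu(dv)=R(t).$$
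Define $\tilde q$ by $\tilde q(1+d)=q+d-b$, so that $(1-\tilde q)(1+d)=1-q+b$. Both right-hand sides are nonnegative, and they have the required marginals. ∎

Now let $y$ be as in Lemma 2. For small $\eta_0$, the function $\bar F/y$ is a survival function, with hazard $\lambda+\dot y/y$ and density $f\cdot\{1+O(\eta_0)\}$. Choose the screening law
$$\tilde g=gy/Py(*),\qquad\tilde p(w,v)=p(w,v)y(v)/Py(w).$$
By Lemma 1,
$$\tilde h=h/Py(*),\qquad\tilde k(w,v)=k(w,v)\,y(w)/Py(w).\tag{3}$$

Consider the record in two stages. In stage 1, let $\mu$ and $\nu$ be the laws of $T$ and $W_1$, and replace $q$ by its conditional mean given $(T,W_1)$. In stage 2, given $N_1=1$ and $W_1=w$, let $\mu$ be the law of $T$ given $T>w$, and let $\nu$ have density $p(w,\cdot)$. Nothing changes in stage 2 when $w\ge M$, and there we keep $q$.

Take $s=1$ in stage 1. In stage 2 with $w<M$, take $s=w+\min\{1,1/(2\sup p)\}$. In both cases $\mu(0,s]\,\nu(s,\infty]$ is bounded below, uniformly in $w$ and $M$. The same therefore holds for the probability that onset occurs in the stage.

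Given onset in a stage, the new law of the onset and screening times has density $1+O(\eta_0)$ with respect to the old one. For small $\eta_0$, Lemma 4 provides a reporting probability under which the conditional law of the record, given onset in that stage, is unchanged. The construction is explicit, hence measurable in $w$. By (3), the conditional law of the screening time given a negative result is also unchanged.

So each stage changes only through its probability $\gamma$ of a negative result. This probability is multiplied by $\theta=1/Py(*)$ in stage 1 and by $\theta=y(w)/Py(w)$ in stage 2. The conditional chi-square divergence is $\gamma(\theta-1)^2/(1-\gamma)\le C(\theta-1)^2$. The likelihood ratio is the product of the two stage ratios, and the first is bounded, so (1) follows. With one screening there is only stage 1. ∎

### A.3. Proof of Theorem 1

For i), choose a smooth $\psi$ with compact support in $(0,\infty)$, with $\psi(t)=1$ and $\int g\psi=0$. Apply Lemma 2 to $y=1+\eta\psi$ for all small $|\eta|$. Then $Py(*)=1$, so $\tilde Q=Q$, while the new survival probability at $t$ is $\bar F(t)/(1+\eta)$.

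For ii), let $y=\bar F/S$ be as in Lemma 1 iii), and put $y(*)=1$. The function $y$ is nonnegative and locally bounded. Set
$$\phi_L(w)=\int_L^\infty p(w,v)y(v)\,dv.$$
For $w=*$ and for almost every $w$, we have $\phi_L(w)\le y(w)$ and $\phi_L(w)\downarrow0$ as $L\to\infty$. For such $w$, with $w\le L$ or $w=*$, iterating $y=Py$ gives
$$y(w)=\phi_L(w)+\int_0^Lu(w,v)\phi_L(v)\,dv.\tag{4}$$
The remainder $\int_0^Lp^{(j)}(w,v)y(v)\,dv$ tends to zero because $u$ is bounded.

Fix $w$ and $\delta>0$. By (A1) there is $M$ such that $|u(w,v)-u(*,v)|\le\delta u(*,v)$ for $v>M$. Subtract (4) at $*$ from (4) at $w$, and use $\int_0^Lu(*,v)\phi_L(v)\,dv\le1$. This yields
$$|y(w)-1|\le\phi_L(w)+\phi_L(*)+C\int_0^M\phi_L+\delta.$$
Let $L\to\infty$ and then $\delta\to0$. Thus $S=\bar F$ almost everywhere, and everywhere by right continuity. ∎

### A.4. Proof of Lemma 3

Let $V_L$ be the first position of the $P$-chain beyond $L$. The ratios of $\bar F$ in $k$ telescope along a path. Hence, for $w\in\{*\}\cup[0,L]$,
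$$\pi_L(w)=\frac{\bar F(L)}{\bar F(w)}\,y_L(w),\qquad y_L(w)\equiv\frac{E_w\bar F(V_L)}{\bar F(L)}\le1.$$
Decomposing according to the last position before $V_L$ gives
$$y_L(w)=\phi(w)+\int_0^Lu(w,v)\phi(v)\,dv,\qquad\phi(w)\equiv\int_L^\infty p(w,v)\frac{\bar F(v)}{\bar F(L)}\,dv.\tag{5}$$
By (A3), $\phi(w)\le Ce^{-r(L-w)}$, with $*$ read as $0$. By (A2) and (A4),
$$y_L(*)\ge c\,pr(W_1\le L),\qquad\sup_{w\le M}|y_L(w)-y_L(*)|\le C_MLe^{-rL}.\tag{6}$$
Since $\pi_L(*)/\pi_L(t)=\bar F(t)y_L(*)/y_L(t)$, the lemma follows. ∎

### A.5. Proof of Theorem 2

The assumptions remain true if $r$ is decreased, so we take $r\le\kappa/2$ and $\rho=r/\kappa$. Write
$$x=1/\bar F,\qquad\hat y=\hat\pi\bar F/\bar F(L),\qquad c_n=y_L(*),\qquad\delta_n=n^{-\rho}\log^3n.$$
By (6), $c\le c_n\le1$ for large $n$. The choice of $L$ gives
$$m(L)\ge\log^2n,\qquad Le^{-rL}\le C\delta_n,\qquad e^{-rv}/m(v)\le n^{-\rho}\quad(v\le L).\tag{7}$$

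*Step 1: a martingale representation.* There are $O(n^{1/2})$ cells. A cell containing $v$ has length of order $1/m(v)$, and by (A3) its expected count is at least $cm(v)$. By the binomial Chernoff bound, with probability tending to one, $|S_I|\ge cm(v)$ for all $I$ and all $v\in I$. We condition on the main-sample variables $(N_{1i},N_{1i}W_{1i})$, on this event.

Reveal the second screenings in decreasing order of $W_{1i}$, and define
$$e_i=N_{2i}\,(x\hat y)(W_{2i})-x(W_{1i})\,P\hat y(W_{1i}).$$
The restriction of $\hat y$ to $(W_{1i},\infty)$ depends only on patients in cells strictly to the right of the cell of patient $i$. By Lemma 1 ii), the $e_i$ are therefore martingale differences.

For $v\in I$, the recursion reads
$$\hat y(v)=P\hat y(v)+\beta(v)+\xi(v),\tag{8}$$
where
$$\xi(v)=\frac{\bar F(v)}{|S_I|}\sum_{i\in S_I}e_i,\qquad\beta(v)=\frac{\bar F(v)}{|S_I|}\sum_{i\in S_I}x(W_{1i})P\hat y(W_{1i})-P\hat y(v).$$
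The bounded hazard and the Lipschitz condition in (A3) give $|\beta(v)|\le C\sup_{s>v}\hat y(s)/m(v)$.

Beyond $L$ we have $\hat y=\bar F/\bar F(L)$. Iterating (8) and using (5), we obtain for $w\in\{*\}\cup[0,L]$
$$P\hat y(w)=y_L(w)+\int_0^Lu(w,v)\{\beta(v)+\xi(v)\}\,dv.\tag{9}$$

*Step 2: the recursion is stable.* Put $e_i^\circ=e_i1\{\sup_{v>W_{1i}}\hat y(v)\le2\}$, and define $\xi^\circ$ accordingly. The indicator is predictable, and $|e_i^\circ|\le Cx(W_{1i})$ by (A2).

For a deterministic function $\psi$, the integral $\int_0^L\psi\xi^\circ$ is a martingale sum. Its terms with $i\in S_I$ are bounded by $C|S_I|^{-1}\int_I|\psi|$. By the Cauchy–Schwarz inequality, the squares of these bounds sum to at most $C\int_0^L\psi^2/m^2$. The Azuma–Hoeffding inequality therefore gives
$$\Big|\int_0^L\psi\xi^\circ\Big|\le C\Big(\log n\int_0^L\frac{\psi^2}{m^2}\Big)^{1/2},\qquad|\xi^\circ(v)|\le C\Big(\frac{\log n}{m(v)}\Big)^{1/2}\quad(v\in I),\tag{10}$$
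each with probability at least $1-n^{-2}$, for a given $\psi$ and a given cell $I$.

Apply (10) to all cells, to $\psi=u(*,\cdot)$, and to $\psi=u(w,\cdot)$ and $\psi=u(w,\cdot)-u(*,\cdot)$ for $w$ in a grid of mesh $1/n$ in $[0,L]$. Since
$$u(w,\cdot)=p(w,\cdot)+\int p(w,s)u(s,\cdot)\,ds,$$
the map $w\mapsto u(w,\cdot)$ is $CL$-Lipschitz into $L^1(0,L)$. Hence, with probability tending to one, the bounds hold for all $w$, with an additional error $CL/n$. We work on this event.

We show by induction from the right that $\hat y\le2$. This is true beyond $L$. Suppose that it is true to the right of a cell $I$. Then $\xi=\xi^\circ$ on $I$ and on all later cells. The recursion and (A2) also give the crude bound $\hat y\le C$ on $I$, so $|\beta|\le C/m$ on $I$ and on all later cells. Recall that $u(v,s)=0$ for $s\le v$, and note that $\int_0^Lm^{-j}\le Cm(L)^{-j}$ for $j=1,2$. Then (7)–(10) give
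$$|\hat y(v)-y_L(v)|\le C(\log n)^{-1/2},\qquad v\in I,\tag{11}$$
with $C$ independent of $I$. Since $y_L\le1$, the induction closes for large $n$. Thus $\xi=\xi^\circ$ everywhere, and (11) holds on $(0,L]$.

*Step 3: normalization.* Subtract (9) at $*$ from (9) at $w\le\tau$. By (A4), (6), (7) and (10),
$$|P\hat y(w)-P\hat y(*)|\le C\Big\{Le^{-rL}+\int_0^L\frac{e^{-rv}}{m(v)}\,dv+\Big(\log n\int_0^L\frac{e^{-2rv}}{m(v)^2}\,dv\Big)^{1/2}+\frac Ln\Big\}\le C\delta_n.$$

Given the main sample, $\hat y(*)=\hat\pi(*)/\bar F(L)$ is an average of $n_0$ independent copies of $N_1(x\hat y)(W_1)$, whose mean is $P\hat y(*)$. By (A3), $x=g/h\le Ce^{(\kappa-r)v}$. The second moment of one copy is therefore at most
$$4\int_0^Lgx+x(L)\,pr(W_1>L)\le CLe^{(\kappa-2r)L}\le CLn^{1-2\rho}.$$
Hence $\hat y(*)=P\hat y(*)+O_p(\delta_n)$. Moreover, $P\hat y(*)=c_n+o_p(1)$ by (9) and (10).

Now $\check x=x\hat y/\hat y(*)$, and $\beta=O(n^{-1/2})$ on $(0,\tau]$. So (8) gives, uniformly on $(0,\tau]$,
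$$\check x=x+\theta_n\zeta+O_p(\delta_n),\qquad\zeta\equiv x\xi^\circ/c_n,\qquad\theta_n\equiv c_n/\hat y(*)=1+o_p(1).\tag{12}$$

*Step 4: the rate.* Let $x^\dagger$ be the result of applying the convex minorant operation to $x+\theta_n\zeta$. Its value at $t$ is the supremum over $a<t$ of the infimum over $b\ge t$ of the average of $x+\theta_n\zeta$ over $(a,b]$. The operation is thus a contraction in the supremum norm, and $\hat x(t)=x^\dagger(t)+O_p(\delta_n)$.

On a cell $I$, $\zeta$ is the average of $e_i^\circ/c_n$ over $S_I$. For cells meeting $(0,\tau]$, the integrals $\int_I\zeta$ are martingale differences with variance $O(n^{-3/2})$. By Doob's inequality, $X_n(s)=\int_t^{t+s}\zeta$ satisfies
$$E\sup_{|s|\le d}X_n(s)^2\le Cd/n,\qquad d\ge n^{-1/2},\tag{13}$$
where $t+s$ is restricted to $[0,\tau]$.

Take $b=t+d$ with $d=n^{-1/3}$ in the max–min formula. Then
$$x^\dagger(t)\le x(t+d)+\theta_n\sup_{a<t}\frac{|X_n(d)-X_n(a-t)|}{t+d-a}.$$
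Splitting the range of $t+d-a$ dyadically and using (13), the supremum has expectation at most $C\sum_{j\ge0}(2^jdn)^{-1/2}=O(n^{-1/3})$. The lower bound is symmetric, and $x$ is Lipschitz on $[0,\tau]$. This proves i).

*Step 5: the limit law.* Now $\rho>1/3$, so $\delta_n=o(n^{-1/3})$ and it suffices to treat $x^\dagger$. On the event of Step 2, the conditional variance of $e_i^\circ$ at $W_{1i}=w$ is
$$x(w)P(x\hat y^2)(w)-\{x(w)P\hat y(w)\}^2.$$
By (6) and (11), $\hat y-c_n\to0$ uniformly on bounded intervals, and $\hat y\le2$ everywhere. By (A2) and (A3), the variance divided by $c_n^2$ therefore tends to $x(t)^2\omega(t)$, uniformly for $w=t+O(n^{-1/3})$.

In the same range, $|S_I|/\{n|I^+|h(t)\}\to1$ uniformly in probability, and $|I^+|=|I|$ for all but at most one cell. The individual terms of $n^{2/3}X_n$ are $O(n^{-1/3})$. The martingale functional central limit theorem gives, on compact sets,
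$$n^{2/3}X_n(n^{-1/3}s)\Rightarrow\sigma B(s),\qquad\sigma^2=x(t)^2\omega(t)/h(t).$$

The inequality $x^\dagger(t)\le x(t)+n^{-1/3}z$ holds if and only if the largest minimizer of
$$s\mapsto n^{2/3}\int_t^{t+n^{-1/3}s}\{x-x(t)+\theta_n\zeta\}-zs$$
is nonnegative. This process converges on compact sets to $\sigma B(s)+\dot x(t)s^2/2-zs$, which almost surely has a unique minimizer.

Since $x$ is nondecreasing and $\dot x(t)>0$, we have $\int_t^{t+s}\{x-x(t)\}\ge cs^2$ throughout the range. Together with (13), applied on dyadic shells, this makes the minimizers tight. The argmin continuous mapping theorem (Kim and Pollard, 1990) and Brownian scaling give
$$n^{1/3}\{x^\dagger(t)-x(t)\}\to\{4\sigma^2\dot x(t)\}^{1/3}\mathbb Z$$
in distribution. Finally, $F=1-1/x$, $x(t)>1$, $\dot x=fx^2$ and $h=g/x$. The delta method yields ii). ∎

### A.6. Proof of Theorem 3

Let $d=n^{-1/3}$ and $y(v)=1+\eta(d-|v-t|)_+$. For small $\eta$ and large $n$, Lemma 2 applies with $M=t+1$. Since $g$ and $p$ are bounded, $|Py-1|\le C\eta d^2$ everywhere, including at $*$. Also $\int h(y-1)^2\le C\eta^2d^3$.

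By (1), $n\chi^2(\tilde Q,Q)\le C\eta^2$, which is at most $1/2$ for small $\eta$. The survival probability at $t$ changes by an amount of order $d$. ∎

### A.7. Proof of Theorem 4

Let $\gamma$ be the joint density of the screening times, and put $s_w=1-e^{-w}$. In the new time scale,
$$p(w,v)=\frac{\gamma(s_w,s_v)e^{-v}}{A(w)}\quad(v>w),\qquad A(w)=\int_w^\infty\gamma(s_w,s_v)e^{-v}\,dv,$$
and $g(w)=e^{-w}A(w)$. We have $A(w)\asymp e^{-w}$ and $|\dot A(w)|\le Ce^{-w}$, and $\bar F$ is bounded away from zero. This gives (A2) and (A3) with $\kappa=2$ and $r=1$.

Put $\bar p(w,v)=\int_v^\infty p(w,s)\,ds$. Since $\gamma$ is Lipschitz and positive,
$$p(s,v)=\{1+O(e^{-v})\}\,\bar p(s,v)$$
uniformly in $0\le s<v$. Since $p$ is bounded, the chain leaves every bounded interval. Decomposing according to its last position before $v>w$ gives
$$1=\bar p(w,v)+\int_0^vu(w,s)\bar p(s,v)\,ds,\qquad u(w,v)=p(w,v)+\int_0^vu(w,s)p(s,v)\,ds.$$
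Hence $u(w,v)=1+O(e^{-v})$ for $v>w$. The same holds for $w=*$, because $p(*,v)$ and $\bar p(*,v)$ are $O(e^{-2v})$. This proves (A1) and (A4).

The conclusions now follow from Theorems 1–3. The quantities $f/g$, $\bar F$ and $\omega$ are invariant under the time change. ∎

### A.8. Proof of Theorem 5

The function $a(z)=Ee^{zD}$ is entire. By bounded variation, it is $O(1/|z|)$ in every vertical strip, so each strip contains finitely many roots of $a=1$. Since $D$ has a density, $|a(z)|<1$ when $\operatorname{Re}z\le0$ and $z\ne0$. Thus $r_0>0$, and it is attained if it is finite.

For i), we have $u(w,v)=u_0(v-w)$, where $u_0$ is the renewal density of $D$. We use the classical contour argument. The difference between $u_0$ and the density of $D$ has transform $a^2/(1-a)$ on $\operatorname{Re}z<0$. This transform is $O(|z|^{-2})$ at infinity in vertical strips. Invert it, and move the contour to $\operatorname{Re}z=r\in(0,r_0)$. The only pole that is crossed is at zero, so
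$$u_0(s)=1/ED+O(e^{-rs}).$$
If also $r<\alpha$, then
$$u(*,v)=g(v)+\int_0^vg(s)u_0(v-s)\,ds=1/ED+O(e^{-rv}).$$
This proves (A1) and (A4). Assumption (A2) holds because $D$ and $\lambda$ are bounded. The Lipschitz condition in (A3) follows from bounded variation, and the rest of (A3) is immediate. Theorems 1 and 2 now give i).

For ii), the first claim is Theorem 3. For the second, note that $r_0<\alpha$. Put $M=\kappa^{-1}\log n$ and $\ell(v)=\min\{1,(M-v)_+\}$. Then
$$J_M\equiv\int g(v)\ell(v)(e^{z_0v}-1)\,dv\to J\equiv Ee^{z_0W_1}-1\ne0.$$
Let $b_M=i\overline{J_M}/|J_M|$, and define
$$y(v)=1+\eta e^{-r_0M}\ell(v)\operatorname{Re}\{b_M(e^{z_0v}-1)\}.$$
We have $y(0)=1$, $y=1$ on $[M,\infty)$, and $|y-1|+|\dot y|\le C\eta$. The choice of $b_M$ gives $Py(*)=1$. Since $a(z_0)=1$, we also have $Py=y$ outside $[M-1-d_0,M]$.

Lemma 2 applies with constants that do not depend on $M$, and gives
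$$\chi^2(\tilde Q,Q)\le C\eta^2e^{-\kappa M}=C\eta^2/n.$$
This is at most $1/(2n)$ for small $\eta$. At a fixed $t$,
$$n^{r_0/\kappa}\{y(t)-1\}\to\eta\operatorname{Re}\{b(e^{z_0t}-1)\},\qquad b=i\bar J/|J|.$$
The limit is a nonconstant real analytic function of $t$, so its zeros form a discrete set. At every other $t$, the survival probability changes by an amount of order $n^{-r_0/\kappa}$. ∎
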